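\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecc}{vec}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\ms}{\mathfrak s}

\title{A Gauss--Markov theorem for errors-in-variables regression with
estimated covariance matrix: Denoise, then prewhiten}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

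\begin{abstract}
We study Gaussian errors-in-variables regression with $p$ dependent
observations whose covariance matrix is learned from $n$ replicate errors, the
model behind optimal fingerprinting. Existing optimality results are confined
to families of weighting matrices. We determine the efficiency bound over all
estimators. For an arbitrary joint law of well-conditioned covariates and
covariance matrix, and all ensemble sizes outside a small exceptional set, the
model is locally equivalent to a generalized least squares problem in which both
are replaced by conditional means. A single estimator attains the bound under
each of $\exp\{o(p^{1/2})\}$ given laws, and the associated confidence region is
valid in finite samples for every covariance matrix. When nothing is known
about the eigenvectors and $p/n$ converges, we evaluate the bound in closed form
and attain it with an explicit estimator. In this unstructured case, no
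estimator improves on the unprewhitened one if $n=o(p)$.
\end{abstract}

\section{Introduction}

Regression on covariates measured with error is a classical subject. See Gleser
(1981) and Fuller (1987) for total least squares, and Bickel and Ritov (1987)
for efficient estimation from independent and identically distributed
observations. The attribution of climate change poses a harder version of the
problem. Its $p$ observations are one draw of a space-time field, and their
covariance matrix $\Sigma$ must be learned from an ensemble of $n$ control runs,
often with $n<p$. The standard method, optimal fingerprinting (Allen and Stott,
2003; Ribes et al., 2013), prewhitens the data with an estimate of $\Sigma$ and
applies total least squares. Its claim to optimality comes from the
Gauss--Markov theorem, which takes both the covariates and $\Sigma$ as known.

Qiu, Chen and Chen (2026) asked whether prewhitening is still justified when
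neither is known. They showed that the prewhitened and unprewhitened estimators
cannot be ranked, and that a third, infeasible weighting can beat both. Their
guarantee for prewhitening also needs $n\gg p$. This leaves the underlying
question open: how accurately can the coefficients be estimated with $n$ runs,
and by which estimator?

The closest results optimize total least squares within a family of weighting
matrices. Li et al.\ (2023) use a nonlinear shrinkage derived for error-free
covariates, Li and Li (2025) find the best linear shrinkage, and Li and Li (2026)
find the best polynomial shrinkage of a given degree. Robinson and Latimer (2025)
solve a related optimization for Hotelling's test, and Hannart (2016) integrates
$\Sigma$ out against a conjugate prior. To our knowledge, no sharp lower bound
over all estimators has been available in this model.

This paper gives such a bound and attains it. First, we prove a Gauss--Markov
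theorem in which the competitors need be neither linear nor unbiased (Theorems
\ref{thm:sandwich} and \ref{thm:lamn}). Any knowledge about the covariates and
$\Sigma$ is described by a joint law, on which we impose no mixing, stationarity
or sparsity. In particular, $\Sigma$ need not be consistently estimable. The
efficient procedure replaces the covariates by a conditional mean and prewhitens
with the conditional mean of $\Sigma$. Second, we show that the law may be
unknown within a very long list, and that finite-sample coverage costs no
first-order efficiency (Theorems \ref{thm:exact} and \ref{thm:adapt}). Third,
for unstructured $\Sigma$ we compute the bound as a function of $p/n$ and attain
it using only powers of a sample covariance matrix (Theorems \ref{thm:mp} and
\ref{thm:poly}). Corollary \ref{cor:value} then says exactly when the
unprewhitened estimator is efficient.

Several tools are borrowed. Conditioning on a sufficient statistic for the
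covariates is due to Stefanski and Carroll (1987) and Bickel and Ritov (1987).
Averaged gradients appear in H\"ardle and Stoker (1989), and our pigeonhole
argument over $n$ resembles that of Montanari (2008). The confidence regions
combine the spherical tests of L\"auter (1996) with the score statistic of
Kleibergen (2002), and the selection step uses data fission (Leiner et al.,
2025). The kernel in Section \ref{sec:unstructured} is, up to normalization, that
of Ledoit and P\'ech\'e (2011). Unlike Qiu et al.\ (2026), we assume throughout
that the errors are Gaussian and that the runs are independent of the regression
errors. All proofs are in Appendices \ref{app:lemmas}--\ref{app:poly}.

\section{Main results}
\label{sec:main}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, $A^+$ for the Moore--Penrose inverse, and $A\le B$ when $B-A$ is
positive semidefinite. Limits are taken as $p\to\infty$, and $n$ may depend on
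$p$.

We observe the $p\times(m+1)$ matrix $W=(Z,y)$ and the runs
$V_n=(v_1,\dots,v_n)$, where
\begin{equation}
\label{eq:model}
y=X\beta+\varepsilon,\qquad Z=X+\mathcal U,\qquad
\vecc(\mathcal U,\varepsilon)\sim N\{0,\diag(\Lambda,1)\otimes\Sigma\},
\end{equation}
and $v_1,v_2,\dots$ are independent $N(0,\Sigma)$ vectors, independent of $W$.
All of this is conditional on $(X,\Sigma)$. The dimension $m$, the coefficient
$\beta$ and the known matrix $\Lambda\ge0$ are fixed. As in Qiu et al.\ (2026),
$\hat\beta(I_p)$ denotes the unprewhitened total least squares estimator.

\begin{condition}
\label{con:law}
The pair $(X,\Sigma)$ has a law $\pi=\pi_p$ on the set $\Theta$ where
$c^{-1}I_m\le X^TX/p\le cI_m$ and $c^{-1}I_p\le\Sigma\le cI_p$, for a constant
$c>1$.
\end{condition}

For $b\in\mathbb R^m$, let $\kappa_b=1+b^T\Lambda b$,
$\Gamma_b=\Lambda-\Lambda bb^T\Lambda/\kappa_b$, and
\begin{equation}
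\label{eq:Tr}
r_b=\kappa_b^{-1/2}(y-Zb),\qquad T_b=Z+\kappa_b^{-1/2}r_bb^T\Lambda .
\end{equation}
The map $W\mapsto(T_b,r_b)$ is one-to-one. Given $(X,\Sigma)$, $T_b$ and $r_b$
are independent Gaussian with covariance matrices $\Gamma_b\otimes\Sigma$ and
$\Sigma$. Also $\Lambda/\kappa_b\le\Gamma_b\le\Lambda$. We drop the subscript
when $b=\beta$, in which case the means are $X$ and $0$.

Put $x=(\kappa p)^{-1/2}X$. Let $P_h$ be the law obtained by adding $xh$ to $r$
and leaving $(X,\Sigma,T)$ and the runs unchanged. This is Model
\eqref{eq:model} with coefficient and covariates
\[
\beta_h=\beta+\frac{h}{p^{1/2}-\beta^T\Lambda h/\kappa},\qquad
X\Big(I_m-\frac{h\beta^T\Lambda}{\kappa p^{1/2}}\Big).
\]
Expectations without a subscript refer to $P_0$. Let $\cI_n$ be the Fisher
information about $h$ in $(W,V_n)$ at $h=0$. With $\cF_n=\sigma(T,V_n)$, define
\begin{equation}
\label{eq:gls}
\bar x_n=E(x\mid\cF_n),\quad \bar\Sigma_n=E(\Sigma\mid\cF_n),\quad
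w_n=\bar\Sigma_n^{-1}\bar x_n,\quad
J_n=\bar x_n^T\bar\Sigma_n^{-1}\bar x_n,\quad \cJ_n=EJ_n .
\end{equation}
Thus $J_n$ is the information in a generalized least squares problem with known
design $\bar x_n$ and known covariance matrix $\bar\Sigma_n$.

Given $\cF_n$, the residual $r$ follows an arbitrary mixture of Gaussian laws, so
nonlinear functions of $r$ may carry more information than linear ones. Our first
theorem bounds this gain by the value of some additional runs. Let $\pi^\epsilon$
be the law of $(X,\Sigma+\epsilon I_p)$, and set
\[
\rho(\epsilon)=\min\{p^{1/2}\epsilon,\ \|\pi^\epsilon-\pi\|_{\rm TV}\}.
\]

\begin{theorem}
\label{thm:sandwich}
Under Condition \ref{con:law}, for all $p\ge m$, $n\ge0$, $K\ge1$ and
$0<\epsilon\le1$,
\[
\cJ_n\le\cI_n\le\cJ_{n+K}+C\{\rho(\epsilon)^{1/3}+(K\epsilon)^{-1}\}I_m,
\]
where $C$ depends only on $c$.
\end{theorem}

\begin{condition}
\label{con:stable}
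There are integers $K=K_p\le n$ and numbers $\epsilon_p\in(0,1]$ such that
$\rho(\epsilon_p)\to0$, $K\epsilon_p\to\infty$ and
$\tr(\cJ_{n+K}-\cJ_{n-K})\to0$.
\end{condition}

Condition \ref{con:stable} says that the information does not jump near $n$.
Because $\cJ_n$ is monotone and bounded, it holds for every $\pi$ once a few
values of $n$ are excluded; see Corollary \ref{cor:generic}. Below, $\ell$ is any
bounded, uniformly continuous, nonnegative loss whose sublevel sets are convex
and symmetric about the origin, and $\zeta\sim N(0,I_m)$ is independent of the
data.

\begin{theorem}
\label{thm:lamn}
Assume Conditions \ref{con:law}--\ref{con:stable}, and let
$\Delta=\bar x_n^T\bar\Sigma_n^{-1}r$. For every fixed $h$, the likelihood ratio
of the observed data satisfies
\begin{equation}
\label{eq:lamn}
\log\frac{dP_h}{dP_0}=h^T\Delta-\frac12h^TJ_nh+o_P(1).
\end{equation}
With probability tending to one, the eigenvalues of $J_n$ lie in a fixed compact
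subset of $(0,\infty)$. The conditional law of $J_n^{-1/2}\Delta$ given $\cF_n$
converges in probability to $N(0,I_m)$. Consequently, every estimator
$\tilde\beta$, even one that uses $\pi$, satisfies
\begin{equation}
\label{eq:lam}
\lim_{L\to\infty}\liminf_{p\to\infty}\Big[\sup_{\|h\|\le L}
E_h\ell\{p^{1/2}(\tilde\beta-\beta_h)\}-E\ell(J_n^{-1/2}\zeta)\Big]\ge0 .
\end{equation}
\end{theorem}

Since $E_h$ averages over $\pi$, \eqref{eq:lam} also bounds the worst-case risk
over the support of $\pi$.

To attain the bound we use instruments. Fix $0\le l\le n-m$, put $N=n-l+1$, and
pool the residual with the last $n-l$ runs:
\[
S_b=\frac1N\Big(r_br_b^T+\sum_{j=l+1}^nv_jv_j^T\Big).
\]
An \emph{instrument} is any $p\times m$ matrix $\phi_b$ that is a function of
$(b,T_b,V_l,S_b)$. It gives a one-step estimator and a test statistic,
\begin{equation}
\label{eq:onestep}
\hat\beta_b=b+p^{-1/2}(\phi_b^TS_b\phi_b)^+\phi_b^Tr_b,\qquad
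\mathcal T(b)=r_b^T\phi_b(\phi_b^TS_b\phi_b)^+\phi_b^Tr_b .
\end{equation}

\begin{theorem}
\label{thm:exact}
Let $q_\alpha$ be the upper $\alpha$ quantile of
$\mathrm{Beta}\{m/2,(N-m)/2\}$. For every instrument and every fixed
$(\beta,X,\Sigma)$, the region $\{b:\mathcal T(b)\le Nq_\alpha\}$ covers $\beta$
with probability at least $1-\alpha$. The probability equals $1-\alpha$ if
$\phi_\beta^TS_\beta\phi_\beta$ is almost surely nonsingular.
\end{theorem}

Now let $\pi_1,\dots,\pi_M$ be candidate laws on $\Theta$, and put $k=n-K$. Let
$f_j(b,\cdot,\cdot)$ be the function that expresses $w_k$ in terms of $(T,V_k)$
when the law is $\pi_j$ and the coefficient is $b$. We take a version bounded by
$c^{3/2}$. Define an instrument in three steps.
\begin{enumerate}
\item Set $\Xi=(v_{k+1},\dots,v_{k+m})\Gamma_b^{1/2}$ and
$\eta=\{p^{-3/2}\log(2M)\}^{1/4}$. Split $T_b$ into $T^{(1)}=T_b+\eta\Xi$ and
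$T^{(2)}=T_b-\Xi/\eta$, and put $\psi_j=f_j(b,T^{(1)},V_k)$.
\item Let $\tilde S$ be the second moment matrix of the next
$\lfloor K/2\rfloor$ runs. Let $\phi_b$ be the first $\psi_j$ that maximizes
$\tr\{2(\kappa_bp)^{-1/2}\psi_j^TT^{(2)}-\psi_j^T\tilde S\psi_j\}$.
\item Use the remaining runs in $S_b$, so that $l=k+m+\lfloor K/2\rfloor$.
\end{enumerate}
Let $\hat\beta$ be $\hat\beta_b$, with $b$ a point of $p^{-1/2}\mathbb Z^m$
nearest to $\hat\beta(I_p)$.

\begin{theorem}
\label{thm:adapt}
Suppose that $\pi\in\{\pi_1,\dots,\pi_M\}$, that Condition \ref{con:stable} holds
with the $K$ used above, and that $\log M=o\{\min(K,p^{1/2})\}$. Then
$p^{1/2}(\hat\beta-\beta)=J_n^{-1}\Delta+o_P(1)$, and
\[
E_h\ell\{p^{1/2}(\hat\beta-\beta_h)\}-E\ell(J_n^{-1/2}\zeta)\to0
\]
uniformly over bounded $h$. Moreover, for nonrandom $b=\beta+O(p^{-1/2})$,
\[
\mathcal T(b)=p(\hat\beta-b)^TJ_n(\hat\beta-b)+o_P(1).
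\]
\end{theorem}

The region of Theorem \ref{thm:exact} therefore has the local power of the
efficient Wald ellipsoid if one of the candidate laws is correct. It keeps its
coverage if all of them are wrong.

\subsection{Evaluation via statistical efficiency}

For independent observations with known $\Sigma$, the efficient score in Theorem
\ref{thm:lamn} has the conditional-mean form found by Bickel and Ritov (1987).
This special case already explains why Qiu et al.\ (2026) found the best weighting
matrix to differ from $\Sigma^{-1}$: a weighting matrix has to denoise as well as
whiten.

\begin{example}
Let $m=1$ and $\Lambda=1$, and let $\Sigma=\diag(\sigma_1,\dots,\sigma_p)$ be
known. Let the entries of $X$ be $\pm\chi_i\ne0$ with independent fair signs. The
best linear predictor of $X_i$ from $T_i$ is
$\kappa\chi_i^2T_i/(\kappa\chi_i^2+\sigma_i)$. Dividing it by $\sigma_i$ gives
weights proportional to $\chi_i^2/(\kappa\chi_i^2\sigma_i+\sigma_i^2)$, which are
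the optimal weights in Example 1 of Qiu et al.\ (2026). The conditional mean is
$\chi_i\tanh(\kappa\chi_iT_i/\sigma_i)$. It has a strictly larger second moment,
so $\cJ_n$ exceeds the information obtained even with those weights.
\end{example}

\subsection{Evaluation via ensemble size}

Some ensemble sizes must be excluded from Theorem \ref{thm:lamn}. For example,
take $m=1$, $\Lambda=0$, a fixed $X$ with $\|X\|^2=p$, and $\Sigma$ equal to
$I_p$ or $2I_p$ with equal probabilities. Then $\cJ_0=2/3$, whereas
$\cI_0\to3/4$ because the residual itself reveals $\Sigma$. Such sizes are always
rare.

\begin{corollary}
\label{cor:generic}
Assume Condition \ref{con:law}, and let $L_p\to\infty$ arbitrarily slowly.

(i) There are sets $\mathcal E_p\subset\{0,1,2,\dots\}$ of cardinality
$o(L_pp^{1/2})$ such that Condition \ref{con:stable}, and hence Theorem
\ref{thm:lamn}, holds along every sequence $n\notin\mathcal E_p$.

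(ii) Suppose that $\Sigma=\Sigma_0+tI_p$, where $t$ is independent of
$(X,\Sigma_0)$ and uniform on a fixed interval of positive length. Then the
cardinality can be reduced to $o(L_p)$.
\end{corollary}

Part (i) covers almost all ensemble sizes of order $p$, whatever $\pi$ is. Part
(ii) needs only a little uncertainty about the nugget variance. It covers almost
all sizes in any growing range, including the nearly logarithmic sizes that Qiu et
al.\ (2026) consider for bandable matrices. We do not know whether the factor
$p^{1/2}$ can be removed from (i).

\section{Explicit results for unstructured covariance matrices}
\label{sec:unstructured}

The conditional means in \eqref{eq:gls} may be hard to compute. We now solve the
problem explicitly in the setting of regularized fingerprinting, where no
knowledge of the eigenvectors of $\Sigma$ is used.

\begin{condition}
\label{con:spectral}
The nonrandom pair $(X,\Sigma)\in\Theta$ has a spectral decomposition
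$\Sigma=\sum_j\sigma_je_je_j^T$ for which, with $\chi_j=X^Te_j$:
(i) $p^{-1}\sum_j\|\chi_j\|^4$ is bounded; and
(ii) $p^{-1}\sum_j\delta_{\sigma_j}\to H$ and
$p^{-1}\sum_j\chi_j\chi_j^T\delta_{\sigma_j}\to g(\sigma)H(d\sigma)$ weakly.
The law $\pi$ is that of $(OX,O\Sigma O^T)$ for a Haar orthogonal matrix $O$.
\end{condition}

Under this law, \eqref{eq:lam} applies even to a statistician who is told
$(X,\Sigma)$ up to a rotation. An estimator that is invariant under
$(W,V_n)\mapsto(OW,OV_n)$ has the same risk at $(X,\Sigma)$ as under $\pi$. For
such estimators the bound therefore holds at the given $(X,\Sigma)$. They include
total least squares with any eigenvalue shrinkage or truncation of the sample
covariance matrix.

Let $p/n\to\gamma\in(0,\infty)$. Let $F$ be the limiting spectral distribution of
$V_n^TV_n/n$. Its Stieltjes transform $\ms(z)=\int(\lambda-z)^{-1}F(d\lambda)$
solves
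\begin{equation}
\label{eq:mp}
z=-\frac1{\ms(z)}+\gamma\int\frac{\sigma}{1+\sigma\ms(z)}H(d\sigma).
\end{equation}
By Silverstein and Choi (1995), $\ms$ extends continuously from the upper half
plane to $(0,\infty)$, where $F$ has a density proportional to
$\operatorname{Im}\ms$. The open set
$\cO=\{\lambda>0:\operatorname{Im}\ms(\lambda)>0\}$ has $F(\cO)=\min(\gamma,1)$,
and the remaining mass is at zero. For $\lambda\in\cO$, define the positive
definite matrices
\[
Q(\lambda)=\int\frac{g(\sigma)}{|1+\sigma\ms(\lambda)|^2}H(d\sigma),\qquad
R(\lambda)=\int\frac{\sigma g(\sigma)+\sigma^2\Gamma}
{|1+\sigma\ms(\lambda)|^2}H(d\sigma).
\]

\begin{theorem}
\label{thm:mp}
Under Condition \ref{con:spectral} with $p/n\to\gamma\in(0,\infty)$, Condition
\ref{con:stable} holds, with no exceptional ensemble sizes, and
\begin{equation}
\label{eq:bound}
J_n\overset{P}{\to}J^*(\gamma)=\frac1\kappa\int_{\cO}
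Q(\lambda)R(\lambda)^{-1}Q(\lambda)\,F(d\lambda).
\end{equation}
In particular, \eqref{eq:lam} holds with $J^*(\gamma)$ in place of $J_n$.
\end{theorem}

\subsection{An explicit efficient estimator}

Take $l=0$, so that $N=n+1$ and $S_b$ pools the residual with all the runs. For a
degree $d\ge0$, let $\Phi_b=(T_b,S_bT_b,\dots,S_b^dT_b)$ and
$\hat G_b=\Phi_b^TS_b\Phi_b/p$. Put $\hat\mu_0=1$ and $\hat\mu_i=\tr(S_b^i)/N$
for $i\ge1$. Let $\hat D_b$ stack the $m\times m$ blocks
\begin{equation}
\label{eq:Dhat}
\hat D_{b,j}=\frac1p\Big\{\sum_{i=0}^j\hat\mu_{j-i}T_b^TS_b^iT_b
-\tr(S_b^{j+1})\Gamma_b\Big\}\qquad(j=0,\dots,d).
\end{equation}
Then $\phi_b=(\kappa_bp)^{-1/2}\Phi_b\hat G_b^+\hat D_b$ is an instrument, so
Theorem \ref{thm:exact} applies to it. Let $\hat\beta^{(d)}$ be the estimator
\eqref{eq:onestep} at $b=\hat\beta(I_p)$. It does not use $H$ or $g$, and it
inverts no $p\times p$ matrix.

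For comparison, the asymptotic covariance matrix of $\hat\beta(I_p)$ given by Qiu
et al.\ (2026) is
\[
\Omega=\kappa Q_0^{-1}(Q_1+\tau_2\Gamma)Q_0^{-1},\qquad
Q_i=\int\sigma^ig\,dH,\quad\tau_2=\int\sigma^2dH .
\]

\begin{theorem}
\label{thm:poly}
Under the conditions of Theorem \ref{thm:mp}, there are matrices
$\Omega^{-1}=J^{(0)}\le J^{(1)}\le\cdots$ that converge to $J^*(\gamma)$ and have
the following property. For fixed $d$ and bounded $h$, under $P_h$,
\[
p^{1/2}(\hat\beta^{(d)}-\beta_h)\overset{d}{\to}N\{0,(J^{(d)})^{-1}\},
\]
and $\mathcal T(b)=p(\hat\beta^{(d)}-b)^TJ^{(d)}(\hat\beta^{(d)}-b)+o_P(1)$ for
$b=\beta+O(p^{-1/2})$. The same holds at the nonrandom pair $(X,\Sigma)$. Hence
the bound is attained if $d\to\infty$ slowly enough.
\end{theorem}

\subsection{The value of the ensemble}

Define $J^*(0)=\kappa^{-1}\int g(\sigma g+\sigma^2\Gamma)^+g\,dH$. For $m=1$ and
$\Lambda=1$, this is the information given by the infeasible optimal weights of
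Qiu et al.\ (2026) when $\chi_j^2=g(\sigma_j)$.

\begin{corollary}
\label{cor:value}
Under Condition \ref{con:spectral}, $\Omega^{-1}\le J^*(\gamma)\le J^*(0)$, and
the following hold.

(i) $J^*(\gamma)=\Omega^{-1}+O(1/\gamma)$ as $\gamma\to\infty$. If $n=o(p)$, then
\eqref{eq:lam} holds with $\Omega^{-1}$ in place of $J_n$.

(ii) For $0<\gamma<\infty$, $J^*(\gamma)=\Omega^{-1}$ if and only if
$g=(\sigma g+\sigma^2\Gamma)B$ holds $H$-almost everywhere for a constant matrix
$B$.

(iii) $J^*(\gamma)\to J^*(0)$ as $\gamma\to0$.
\end{corollary}

This settles the prewhitening question for unstructured covariance matrices. If
$n=o(p)$, no use of the runs improves on the unprewhitened estimator. If $n$ is of
order $p$, even with $n<p$, that estimator is inefficient except in the case
described in (ii), and $\hat\beta^{(d)}$ recovers the loss as $d$ grows. As $n/p$
increases, its accuracy approaches that of the infeasible weights.

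\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Allen, M. R. and Stott, P. A. (2003). Estimating signal amplitudes in optimal
fingerprinting, part I: theory. \emph{Clim. Dyn.} 21, 477--491.

Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in
variables model. \emph{Ann. Statist.} 15, 513--540.

Fuller, W. A. (1987). \emph{Measurement Error Models}. Wiley.

Gleser, L. J. (1981). Estimation in a multivariate ``errors in variables''
regression model: large sample results. \emph{Ann. Statist.} 9, 24--44.

Hannart, A. (2016). Integrated optimal fingerprinting: method description and
illustration. \emph{J. Climate} 29, 1977--1998.

H\"ardle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by
the method of average derivatives. \emph{J. Amer. Statist. Assoc.} 84, 986--995.

Jeganathan, P. (1983). Some asymptotic properties of risk functions when the limit
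of the experiment is mixed normal. \emph{Sankhy\=a} A 45, 66--87.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in
instrumental variables regression. \emph{Econometrica} 70, 1781--1803.

L\"auter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple
endpoints. \emph{Biometrics} 52, 964--970.

Le Cam, L. and Yang, G. L. (2000). \emph{Asymptotics in Statistics}, 2nd ed.
Springer.

Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance
matrix ensembles. \emph{Probab. Theory Related Fields} 151, 233--264.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting
a single data point. \emph{J. Amer. Statist. Assoc.}; arXiv:2112.11079.

Li, H. and Li, Y. (2025). Regularized fingerprinting with linearly optimal weight
matrix in detection and attribution of climate change. arXiv:2505.04070.

Li, H. and Li, Y. (2026). Adaptable fingerprinting with nonlinear shrinkage for
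climate change detection and attribution under variance heterogeneity.
arXiv:2608.12496.

Li, Y., Chen, K., Yan, J. and Zhang, X. (2023). Regularized fingerprinting in
detection and attribution of climate change with weight matrix optimizing the
efficiency in scaling factor estimation. \emph{Ann. Appl. Stat.} 17, 225--239.

Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance
matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

Montanari, A. (2008). Estimating random variables from random sparse observations.
\emph{Eur. Trans. Telecommun.} 19, 385--403.

Qiu, J., Chen, H. and Chen, S. X. (2026). Errors-in-variables regression with
estimated cross-observation covariance matrix: To prewhiten or not?
arXiv:2601.01351.

Ribes, A., Planton, S. and Terray, L. (2013). Application of regularised optimal
fingerprinting to attribution. Part I. \emph{Clim. Dyn.} 41, 2817--2836.

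Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for
Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of
random matrices. \emph{Statist. Probab. Lett.} 81, 592--602.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral
distribution of large dimensional random matrices. \emph{J. Multivariate Anal.}
54, 295--309.

Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores
for generalized linear measurement-error models. \emph{Biometrika} 74, 703--716.
\par}

\appendix
\section{Useful lemmas}
\label{app:lemmas}

Write $a=\Sigma^{-1}x$, $\cD=\sigma(T,r,V_n)$ and
$\cL(\phi)=\tr(2\phi^Tx-\phi^T\Sigma\phi)$. The matrices $x$ and $a$ have bounded
norms. The letter $C$ denotes constants independent of $p$, $n$ and $\pi$, and
$A\approx B$ means that $\|A-B\|\to0$ in $L_2$. The likelihood ratio on $\cD$ and
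the gradient of its logarithm are
\begin{equation}
\label{eq:score}
\frac{dP_h}{dP_0}=E\{\exp(h^Ta^Tr-h^Ta^Txh/2)\mid\cD\},\qquad
s(h)=E_h\{a^T(r-xh)\mid\cD\}.
\end{equation}
Thus $\cI_n=\var s(0)$. For bounded $h$, the exponential in \eqref{eq:score} has
bounded moments of every positive and negative order. Hence $P_h$ and $P_0$ are
mutually contiguous, also jointly with $(X,\Sigma)$.

\begin{lemma}
\label{lem:tv}
(i) If two laws are within $\delta$ in total variation, then
$|Ef-E'f|\le(2\delta)^{1/2}(Ef^2+E'f^2)^{1/2}$.
(ii) Gaussian laws on $\mathbb R^q$ with a common mean and covariance matrices
$A\le B\le(1+\delta)A$ are within $q^{1/2}\delta$ in total variation.
\end{lemma}
\begin{proof}
Part (i) is the Cauchy--Schwarz inequality. In (ii), the Kullback--Leibler
divergence is at most $q\delta^2/4$, and Pinsker's inequality applies.
\end{proof}

\begin{lemma}
\label{lem:proj}
For a $\sigma$-field $\cG$, let $w_\cG=E(\Sigma\mid\cG)^{-1}E(x\mid\cG)$. Then
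$\|w_\cG\|\le c^{3/2}$, and every square integrable $\cG$-measurable $\phi$
satisfies $E(x-\Sigma\phi\mid\cG)=E(\Sigma\mid\cG)(w_\cG-\phi)$ and
\[
E(\phi^Tx+x^T\phi-\phi^T\Sigma\phi)
=E(w_\cG^T\Sigma w_\cG)-E\{(\phi-w_\cG)^T\Sigma(\phi-w_\cG)\}.
\]
The same holds under $P_h$. In particular, $\cJ_n$ is nondecreasing in $n$ and
$\cJ_n\le c^2I_m$.
\end{lemma}
\begin{proof}
Condition on $\cG$ and complete the square.
\end{proof}

\begin{lemma}
\label{lem:origin}
For fixed $h$,
\[
\sup_{\phi\ \cD\text{-measurable}}E_h\cL(\phi)\le\tr\cJ_{n+1}+o(1),\qquad
E_h\|s(h)\|^2\le\tr\cI_n+o(1).
\]
\end{lemma}
\begin{proof}
Under $P_h$, the pair $(T,r)$ follows Model \eqref{eq:model} with covariates $X$,
coefficient $b'=(\kappa p)^{-1/2}h$, and $\Gamma$ in place of $\Lambda$. Apply
\eqref{eq:Tr} to this model at $b'$, obtaining a one-to-one transform $(T',r')$.
Given $(X,\Sigma)$, its components are independent, $r'\sim N(0,\Sigma)$, and $T'$
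has mean $X$ and covariance matrix $\Gamma'\otimes\Sigma$ with
$\Gamma'\le\Gamma\le(1+C/p)\Gamma'$. By Lemma \ref{lem:tv}(ii), the $P_h$-law of
$(X,\Sigma,T',r',V_n)$ is within $Cp^{-1/2}$ of the $P_0$-law of
$(X,\Sigma,T,r,V_n)$.

The supremum is attained at a bounded $\phi$, and under $P_0$ the residual $r$ acts
as an $(n+1)$th run. This gives the first claim.

For the second, $r'=(1+b'^T\Gamma b')^{-1/2}\{r-xh-(T-X)b'\}$, so
$a^Tr'\approx a^T(r-xh)$ under $P_h$. Let $f(T',r',V_n)$ be $s(h)$ with each
coordinate truncated at $\pm\theta$. As $s(h)$ has bounded fourth moments,
\[
E_h\|s(h)\|^2\le E_h(2f^Ta^Tr'-\|f\|^2)+C\theta^{-2}+o(1).
\]
By Lemma \ref{lem:tv}(i), the expectation on the right differs by $o(1)$ from its
counterpart under $P_0$, which is at most $\tr\cI_n$. Let $\theta\to\infty$.
\end{proof}

\section{Proofs of Theorem \ref{thm:sandwich} and Corollary \ref{cor:generic}}

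For $k\le n$, we have $E\{w_k^Tr\,s(0)^T\}=E(w_k^Tx)=\cJ_k=\var(w_k^Tr)$. Hence
\begin{equation}
\label{eq:gap}
\var\{s(0)-w_k^Tr\}=\cI_n-\cJ_k,
\end{equation}
which proves the first inequality. For the second, we smooth the score in $r$ and
average its gradient over the additional runs.

Fix a unit vector $h$, and put $z=xh$, $\xi=z^T\Sigma^{-1}r$, $\rho=\rho(\epsilon)$
and $\theta=\rho^{-1/6}$. Here $0<\rho\le1$, since $\pi$ has compact support. Let
$f=f(T,V_n,r)$ be $h^Ts(0)=E(\xi\mid\cD)$ truncated at $\pm\theta$. As
$E\xi^4\le C$,
\begin{equation}
\label{eq:trunc}
h^T\cI_nh=E(2\xi f-f^2)+E\{h^Ts(0)-f\}^2\le E(2\xi f-f^2)+C\rho^{1/3}.
\end{equation}
Let $G_0,G_1,G_2$ be auxiliary standard Gaussian arrays, independent of each other
and of everything else, and set $\tilde r=r+\epsilon^{1/2}G_0$. Define
$(\tilde T,\tilde V,\tilde\Sigma)$ according to which term attains the minimum in
$\rho$.
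\begin{itemize}
\item If $\rho=p^{1/2}\epsilon$, take $(T,V_n,\Sigma)$.
\item Otherwise take
$(T+\epsilon^{1/2}G_1\Gamma^{1/2},\,V_n+\epsilon^{1/2}G_2,\,\Sigma+\epsilon I_p)$.
\end{itemize}
In both cases the law of $(X,\tilde\Sigma,\tilde T,\tilde V,\tilde r)$ is within
$C\rho$ of that of $(X,\Sigma,T,V_n,r)$. In the first case this is Lemma
\ref{lem:tv}(ii). In the second, the former law is exactly the model under
$\pi^\epsilon$. With $\tilde f=f(\tilde T,\tilde V,\tilde r)$, Lemma
\ref{lem:tv}(i) gives
\[
E(2\xi f-f^2)\le E(2z^T\tilde\Sigma^{-1}\tilde r\tilde f-\tilde f^2)
+C(\theta\rho^{1/2}+\theta^2\rho),\qquad E\tilde f^2\le C .
\]
The conditional mean of $\xi$ given $(X,\Sigma,\tilde T,\tilde V,\tilde r)$ is
$z^T(\Sigma+\epsilon I_p)^{-1}\tilde r$. It equals $z^T\tilde\Sigma^{-1}\tilde r$
in the second case, and is within $C\epsilon\le C\rho$ of it in $L_2$ in the first.
Together with \eqref{eq:trunc}, this shows that
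\begin{equation}
\label{eq:noised}
h^T\cI_nh\le E(2\xi\tilde f-\tilde f^2)+C\rho^{1/3}.
\end{equation}

Define the smooth function
$\bar f(u)=E_{G_0}f(\tilde T,\tilde V,u+\epsilon^{1/2}G_0)$. Its gradient is
$\epsilon^{-1/2}E_{G_0}(G_0f)$, so Bessel's inequality gives
$E\|\nabla\bar f(r)\|^2\le E\tilde f^2/\epsilon\le C/\epsilon$. Let
$\cG=\sigma(X,\Sigma,\tilde T,\tilde V)$ and
$\bar w=E\{\nabla\bar f(r)\mid\cG\}$. Gaussian integration by parts gives
$E\{r\bar f(r)\mid\cG\}=\Sigma\bar w$. Therefore
\[
E(\xi\tilde f\mid\cG)=z^T\bar w,\qquad
E(\tilde f^2\mid\cG)\ge E\{\bar f(r)^2\mid\cG\}\ge\bar w^T\Sigma\bar w .
\]
The vector $\bar w$ depends on $\Sigma$, but it can be estimated by
$\hat w=K^{-1}\sum_{j=1}^K\nabla\bar f(v_{n+j})$. Indeed,
$E(\hat w\mid\cG)=\bar w$ and $E\|\hat w-\bar w\|^2\le C/(K\epsilon)$. Hence
\[
E(2\xi\tilde f-\tilde f^2)\le E(2z^T\bar w-\bar w^T\Sigma\bar w)
\le E(2z^T\hat w-\hat w^T\Sigma\hat w)+C/(K\epsilon).
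\]
Given $(G_1,G_2)$, the vector $\hat w$ is $\cF_{n+K}$-measurable. By Lemma
\ref{lem:proj} with $\phi=\hat wh^T$, the last expectation is at most
$h^T\cJ_{n+K}h$. With \eqref{eq:noised}, this proves the theorem.

For the corollary, let $\iota=p^{1/2}$ in case (i) and $\iota=1$ in case (ii). In
both cases $\rho(\epsilon)\le C\iota\epsilon$. Take
$\epsilon_p=\iota^{-1}L_p^{-1/4}$ and $K=\lceil\iota L_p^{1/2}\rceil$. Let
$\mathcal E_p$ consist of all $n<K$ and all $n\ge K$ with
$\tr(\cJ_{n+K}-\cJ_{n-K})>L_p^{-1/4}$. These nonnegative differences sum over $n$
to at most $2Kmc^2$. Hence $|\mathcal E_p|=O(\iota L_p^{3/4})$. \qed

\section{Proof of Theorem \ref{thm:lamn}}

In this appendix and the next, $k=n-K$ and $w=w_k$.

\begin{lemma}
\label{lem:stable}
Assume Conditions \ref{con:law}--\ref{con:stable}, and fix $h$.

(i) $w_n\approx w$ and $s(0)\approx w^Tr\approx\Delta$.

(ii) If $\phi$ is $\cD$-measurable and $E\cL(\phi)\ge\tr\cJ_k-o(1)$, then
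$\phi\approx w$.

(iii) If $u$ is a bounded $\cF_n$-measurable vector, then
$u^T(x-\Sigma w)\approx0$.

(iv) $w^Tx\approx w^T\Sigma w\approx J_n$.

(v) If $\Upsilon$ is $\cD$-measurable and both $E_h\|\Upsilon\|^2$ and
$E_h\{\Upsilon^Ta^T(r-xh)\}$ equal $\tr\cJ_k+o(1)$, then $\Upsilon\approx s(h)$
under $P_h$.
\end{lemma}
\begin{proof}
By Theorem \ref{thm:sandwich} and Condition \ref{con:stable}, $\cI_n-\cJ_k\to0$ and
$\cJ_{n+1}-\cJ_k\to0$. Part (i) follows from Lemma \ref{lem:proj} and
\eqref{eq:gap}. For (v), expand $E_h\|\Upsilon-s(h)\|^2$ and use \eqref{eq:score}
and Lemma \ref{lem:origin}.

The law of $(X,\Sigma,T,V_n)$ does not depend on $h$, so $E_h\cL(w)=\tr\cJ_k$. By
Lemmas \ref{lem:proj} and \ref{lem:origin}, $w\approx w_\cD$ under $P_h$. For $h=0$
the same argument gives $\phi\approx w_\cD$, which proves (ii). It also follows
that $e=(x-\Sigma w)h$ satisfies $E_h(e\mid\cD)\approx0$ under $P_h$ and
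$E(e\mid\cD)\approx0$ under $P_0$. Hence the left sides of
\begin{align*}
E_h\{(u^Tr)(u^Te)\}&=E\{(u^Txh)(u^Te)\},\\
E\{(u^Tr)(r^Twh)(u^Te)\}&=E\{(u^T\Sigma wh)(u^Te)\}
\end{align*}
tend to zero. Subtracting gives $E(u^Te)^2\to0$. As $h$ is arbitrary, (iii)
follows.

The first relation in (iv) is a case of (iii). The matrix
$K^{-1}\sum_{j=k+1}^nw^Tv_jv_j^Tw$ is $\cF_n$-measurable and within $CK^{-1/2}$ of
$w^T\Sigma w$ in $L_2$. Since $K\to\infty$, we get
$w^T\Sigma w\approx E(w^T\Sigma w\mid\cF_n)=w^T\bar\Sigma_nw\approx J_n$, using (i)
in the last step.
\end{proof}

Fix $t\in[0,1]$, and let $\Upsilon_t=w^Tr-tJ_nh$. Under $P_{th}$, part (iv) gives
$\Upsilon_t\approx w^T(r-txh)$. This last vector has mean square $\tr\cJ_k$, and
its expected inner product with $a^T(r-txh)$ is also $\tr\cJ_k$. By (v),
$e_t=h^T\{s(th)-\Upsilon_t\}$ tends to zero in $L_2(P_{th})$, and its second moment
is bounded uniformly in $t$ and $p$. By the Cauchy--Schwarz inequality, and
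Jensen's inequality in \eqref{eq:score},
\[
E|e_t|\le(E_{th}e_t^2)^{1/2}\{E(dP_{th}/dP_0)^{-1}\}^{1/2}
\le C(E_{th}e_t^2)^{1/2}.
\]
Dominated convergence now yields
\[
\log\frac{dP_h}{dP_0}=\int_0^1h^Ts(th)\,dt=h^Tw^Tr-\frac12h^TJ_nh+o_P(1),
\]
and (i) gives \eqref{eq:lamn}.

Clearly $J_n\le c^2I_m$. Since $T^TX/p\approx X^TX/p$, we have
$T^TE(X\mid\cF_n)/p=E(X^TX/p\mid\cF_n)+o_P(1)$, and the main term is at least
$c^{-1}I_m$. Also $\|T\|^2\le Cp$ with probability tending to one. Hence the least
singular value of $\bar x_n$, and with it the least eigenvalue of $J_n$, is bounded
away from zero with probability tending to one. Under $P_h$, conditionally on
$(X,\Sigma,T,V_n)$,
\begin{equation}
\label{eq:condnormal}
\Delta\sim N(w_n^Txh,\,w_n^T\Sigma w_n),\qquad\text{where}\quad
w_n^Tx\approx w_n^T\Sigma w_n\approx J_n .
\end{equation}
This proves the conditional normal limit.

Along any subsequence on which $J_n$ converges in law, to $J$ say, the experiments
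are therefore locally asymptotically mixed normal. For such experiments the local
asymptotic minimax risk is at least $E\ell(J^{-1/2}\zeta)$ (Jeganathan, 1983; Le
Cam and Yang, 2000, Chapter 6). Uniform continuity of $\ell$ absorbs the difference
$p^{1/2}(\beta_h-\beta)-h=o(1)$. If \eqref{eq:lam} failed, a diagonal choice would
give such a subsequence, with $L\to\infty$ along it, that violates this bound. \qed

\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:adapt}}

For Theorem \ref{thm:exact}, let $Y=(r,v_{l+1},\dots,v_n)$. It is independent of
$(T,V_l)$. Multiplying $Y$ on the right by an independent Haar matrix preserves its
law and leaves $S_\beta=YY^T/N$ and $\phi_\beta$ unchanged. Hence
$\mathcal T(\beta)/N$ is distributed as $\vartheta^T\Pi\vartheta$, where $\Pi$
projects onto the column space of $Y^T\phi_\beta$ and $\vartheta$ is an independent
uniform unit vector in $\mathbb R^N$. If $\Pi$ has rank $m$, this is the stated
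beta law. If the rank is lower, it is stochastically smaller. \qed

For Theorem \ref{thm:adapt}, first fix a nonrandom $b=\beta+O(p^{-1/2})$, and let
$\pi=\pi_{j_0}$. The choice of $\eta$ gives $\eta^2p^{1/2}\to0$ and
$\log(2M)/(\eta^2p)\to0$. Given $(X,\Sigma)$, the arrays $T^{(1)}$, $T^{(2)}$,
$r_b$, $V_k$ and $v_{k+m+1},\dots,v_n$ are independent.

\emph{Step 1: $\psi_{j_0}\approx w$.} Let
$B=I_m+(\beta-b)b^T\Lambda/\kappa_b$. Substitution in \eqref{eq:Tr} gives
$T_bB^{-1}=T+r\upsilon^T$ for a nonrandom $\upsilon=O(p^{-1/2})$ in the range of
$\Lambda$, which is also the range of $\Gamma$. Thus $\tilde T=T^{(1)}B^{-1}$ has
mean $X$ and covariance matrix
$(1+\eta^2)(\Gamma+\upsilon\upsilon^T)\otimes\Sigma$. By Lemma \ref{lem:tv}(ii),
the laws of $(X,\Sigma,\tilde T,V_k)$ and $(X,\Sigma,T,V_k)$ are within $o(1)$ in
total variation.

Put $\tilde w=f_{j_0}(\beta,\tilde T,V_k)$. Then
$E\cL(\tilde w)=\tr\cJ_k+o(1)$, so $\tilde w\approx w$ by Lemma
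\ref{lem:stable}(ii). The matrix $u=\psi_{j_0}-\tilde w$ is a bounded function of
$(\tilde T,V_k)$. Lemma \ref{lem:stable}(iii) and the same total variation bound
show that $u^T(x-\Sigma\tilde w)\to0$ in probability.

Let $P^*$ be the law of $(X,\Sigma,T^{(1)},V_k)$ when $T^{(1)}$ is instead given
mean $X$ and covariance matrix $\Gamma_b\otimes\Sigma$. The actual mean differs by
$X(B-I_m)$, which is bounded and has rows in the range of $\Gamma_b$. The actual
covariance differs by the factor $1+o(p^{-1/2})$. So $P^*$ and the actual law are
mutually contiguous, and $E^*\{u^T(x-\Sigma\tilde w)\}\to0$ by boundedness. By the
definition of $f_{j_0}$,
$E^*[u^T\{(\kappa_bp)^{-1/2}X-\Sigma\psi_{j_0}\}]=0$. Since $\kappa_b\to\kappa$,
subtraction gives $E^*(u^T\Sigma u)\to0$. Contiguity and boundedness give
$u\approx0$.

\emph{Step 2: $\phi_b\approx w$.} Condition on $(X,\Sigma,T^{(1)},V_k)$. Gaussian
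and chi-square tail bounds, with a union bound, show that the selection criterion
differs from $\cL(\psi_j)$ by
\[
O_P\big[p^{-1/2}+\{\log(2M)/(\eta^2p)\}^{1/2}+\{\log(2M)/K\}^{1/2}\big]=o_P(1),
\]
uniformly in $j$. Hence $\cL(\phi_b)\ge\cL(\psi_{j_0})-o_P(1)=\cL(w)-o_P(1)$. All
these values of $\cL$ are bounded, so Lemma \ref{lem:stable}(ii) applies.

\emph{Step 3: the expansion.} Let $r_b^0=r_b-\kappa_b^{-1/2}X(\beta-b)$. Given
$(X,\Sigma)$, it is $N(0,\Sigma)$ and independent of $\phi_b$. Also
$a^Tr_b^0\approx a^Tr$. By Step 2 and Lemma \ref{lem:stable}(iv),
\[
\Upsilon:=\phi_b^Tr_b-p^{1/2}J_n(\beta-b)\approx\phi_b^Tr_b^0 .
\]
The right side has mean square $E\tr(\phi_b^T\Sigma\phi_b)$, and its expected inner
product with $a^Tr_b^0$ is $E\tr(\phi_b^Tx)$. Both equal $\tr\cJ_k+o(1)$. Parts (v)
and (i) of Lemma \ref{lem:stable} give $\Upsilon\approx\Delta$. The runs in $S_b$
are not used in $\phi_b$, and $N\to\infty$, so $\phi_b^TS_b\phi_b=J_n+o_P(1)$.
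Therefore
\[
p^{1/2}(\hat\beta_b-\beta)=J_n^{-1}\Delta+o_P(1),\qquad
\mathcal T(b)=p(\hat\beta_b-b)^TJ_n(\hat\beta_b-b)+o_P(1).
\]

Finally, $W^TW/p$ is within $O_P(p^{-1/2})$ of its mean given $(X,\Sigma)$. The
estimator $\hat\beta(I_p)$ is a function of this matrix that equals $\beta$ at the
mean and is Lipschitz near it, uniformly over $\Theta$. So
$\hat\beta(I_p)=\beta+O_P(p^{-1/2})$. With probability arbitrarily close to one,
its rounded value is one of a bounded number of nonrandom points, and the expansion
holds at each of them. This proves the expansions in the theorem. The claim about
the risk follows from contiguity and \eqref{eq:condnormal}, because the law of
$J_n$ does not depend on $h$. \qed

\section{Proof of Theorem \ref{thm:mp}}

Let $N=n+1$, $Y=(r,V_n)$, $S=YY^T/N$ and $q=\min(p,N)$. Let
$\lambda_1>\dots>\lambda_q$ be the nonzero eigenvalues of $S$, collected in
$\boldsymbol\lambda$. All moments of $\lambda_1$ are bounded. Let
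$U=(u_1,\dots,u_q)$ be the corresponding eigenvectors, with independent fair signs.
Put
\[
t_i=T^Tu_i,\qquad\alpha_i=X^T\Sigma^{-1}u_i .
\]
Rotation invariant quantities have the same joint law under $\pi$ as at the fixed
pair $(X,\Sigma)$, and we compute their laws at that pair. The main task is to show
that $\cI_n\to J^*(\gamma)$.

\subsection{Spectral limits}

For $\sigma>0$, the function $\ms/(1+\sigma\ms)$ preserves the upper half plane and
behaves like $-1/z$ at infinity. It is therefore the Stieltjes transform of a
probability measure $\nu_\sigma$. By \eqref{eq:mp},
$\gamma\int\sigma\ms/(1+\sigma\ms)\,dH=1+z\ms$, that is,
\begin{equation}
\label{eq:numix}
\gamma\int\sigma\,\nu_\sigma(d\lambda)H(d\sigma)=\lambda F(d\lambda).
\end{equation}
So $\nu_\sigma$ is concentrated on $\cO$ for $H$-almost every $\sigma$. On $\cO$,
Stieltjes inversion gives
\begin{equation}
\label{eq:nu}
\nu_\sigma(d\lambda)=|1+\sigma\ms(\lambda)|^{-2}F(d\lambda).
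\end{equation}

We use the following case of Theorem 1 of Rubio and Mestre (2011). For
$\operatorname{Im}z>0$ and nonrandom $A$ of bounded trace norm,
\begin{equation}
\label{eq:deteq}
\tr\big[A\{(S-zI_p)^{-1}+z^{-1}(I_p+\ms(z)\Sigma)^{-1}\}\big]\overset{P}{\to}0 .
\end{equation}
In such traces, $S(S-zI_p)^{-1}$ can thus be replaced by
$\ms\Sigma(I_p+\ms\Sigma)^{-1}$. As $T$ is independent of $S$, we may condition on
it. Convergence of Stieltjes transforms and \eqref{eq:nu} give, weakly in
probability,
\begin{equation}
\label{eq:measures}
\frac1p\sum_i\lambda_it_i\alpha_i^T\delta_{\lambda_i}\to 1_\cO Q\,dF,\qquad
\frac1p\sum_i\lambda_it_it_i^T\delta_{\lambda_i}\to 1_\cO R\,dF .
\end{equation}
The same argument gives the same limits if entry $(i',j')$ of $t_i\alpha_i^T$, or of
$t_it_i^T$, is replaced by $u_i^TAu_i$ with, respectively,
\begin{equation}
\label{eq:A}
A=\sum_j\sigma_j^{-1}(\chi_j\chi_j^T)_{i'j'}e_je_j^T,\qquad
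A=\sum_j(\chi_j\chi_j^T+\sigma_j\Gamma)_{i'j'}e_je_j^T .
\end{equation}

\subsection{Lower bound on the information}

By \eqref{eq:measures}, $\Phi^TS\Phi/p\to G$ and $\Phi^TS\Sigma^{-1}X/p\to D$. The
blocks of these limits are $G_{ij}=\int_\cO\lambda^{i+j}R\,dF$ and
$D_j=\int_\cO\lambda^jQ\,dF$ for $0\le i,j\le d$. Bounded moments give convergence
in $L_1$ as well. The matrix $G$ is positive definite because $R$ is so on the open
set $\cO$. Set
\[
J^{(d)}=\kappa^{-1}D^TG^{-1}D,\qquad
\xi_d=(\kappa p)^{-1/2}D^TG^{-1}\Phi^Tr .
\]
Then $\kappa J^{(d)}$ is the Gram matrix of the projection of $R^{-1}Q$ onto
polynomials of degree at most $d$ in $L_2(\cO,R\,dF)$. The function $R^{-1}Q$ lies
in this space because $R\ge Q/c$, and polynomials are dense because $\cO$ is
bounded. Hence $J^{(d)}$ increases to $J^*(\gamma)$. By \eqref{eq:nu}, $D_0=Q_0$
and $G_{00}=Q_1+\tau_2\Gamma$, so $J^{(0)}=\Omega^{-1}$.

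As in the proof of Theorem \ref{thm:exact},
\begin{equation}
\label{eq:sphere}
(T,S,r)\ \text{has the law of}\ (T,S,Y\vartheta),
\end{equation}
with $\vartheta$ an independent uniform unit vector. In particular,
$E(rr^T\mid T,S)=S$. It follows that $\xi_d\to N(0,J^{(d)})$ in law, and that
$\var\xi_d$ and $E\{\xi_ds(0)^T\}=E(\xi_dr^Ta)$ both tend to $J^{(d)}$. Thus
\begin{equation}
\label{eq:lower}
0\le\var\{s(0)-\xi_d\}=\cI_n-J^{(d)}+o(1).
\end{equation}

\subsection{Upper bound on the information}

Under $\pi$, the conditional law of $(X,\Sigma)$ given the data depends only on
$(T,S)$. Hence $s(0)=E(a\mid T,S)^Tr$. Moreover, given the rotation invariant
quantities, $(T,U)$ is uniform on an orbit determined by
$\mathcal M=\sigma(\boldsymbol\lambda,t_1,\dots,t_q,T^TT)$. Therefore
\begin{equation}
\label{eq:infoeig}
\kappa\tr\cI_n=\frac1p\sum_iE(\lambda_i\|\bar\alpha_i\|^2),\qquad
\bar\alpha_i=E(\alpha_i\mid\mathcal M).
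\end{equation}
We must rule out any gain from nonlinear dependence of $\bar\alpha_i$ on the $t_j$.
The next lemma does this by showing that neighbouring eigenvectors can be rotated
almost freely. Its part (ii) is a weak form of eigenvector concentration; Lin and
Pan (2024) prove much sharper forms under regularity assumptions on the spectrum.

Fix $L\ge m+2$. Cut $\{1,\dots,q\}$ into consecutive blocks of length $L$, leaving
fewer than $L$ indices over. Let $B$ be a block drawn uniformly and independently of
the data. For $0<\delta<1$, call the intervals $(j\delta,(j+1)\delta]$ \emph{bins}.

\begin{lemma}
\label{lem:rotate}
(i) Let $U'$ be $U$ with its submatrix $U_B$ replaced by $U_BO$, where $O$ is
independent and Haar on $SO(L)$. The laws of $(B,\boldsymbol\lambda,U)$ and
$(B,\boldsymbol\lambda,U')$ are within $o(1)$ in total variation.

(ii) Let $A$ be nonrandom and symmetric with $\|A\|_F^2\le Cp$. Let $\bar A_i$ be
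the average of $u_j^TAu_j$ over the $\lambda_j$ in the bin of $\lambda_i$. Then
\[
\lim_{\delta\to0}\limsup_{p\to\infty}\frac1p\sum_iE|u_i^TAu_i-\bar A_i|=0 .
\]
\end{lemma}
\begin{proof}
Write $E_\lambda$ for expectation given $\boldsymbol\lambda$. Given
$\boldsymbol\lambda$, the frame $U$ has density proportional to
$\exp(-\frac N2\sum_i\lambda_iu_i^T\Sigma^{-1}u_i)$ with respect to the uniform law.
Let $\partial_{ij}$ differentiate along the plane rotation with
$\partial_{ij}u_i=u_j$ and $\partial_{ij}u_j=-u_i$. The derivative of the log density
is $\varsigma_{ij}=-N(\lambda_i-\lambda_j)u_i^T\Sigma^{-1}u_j$. The rotation
preserves the uniform law, so
\begin{equation}
\label{eq:ibp}
E_\lambda(\partial_{ij}f)=-E_\lambda(f\varsigma_{ij})
\end{equation}
for smooth $f$. Take $f=\varsigma_{ij}$ and put
$\varphi_i=E_\lambda(u_i^T\Sigma^{-1}u_i)\in[0,c]$. This gives
\begin{equation}
\label{eq:rotinfo}
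E_\lambda\varsigma_{ij}^2=N(\lambda_i-\lambda_j)(\varphi_j-\varphi_i).
\end{equation}
In particular, $\varphi_i$ is nondecreasing in $i$.

(i) A plane rotation of $(u_i,u_j)$ changes the conditional law of $U$ by at most
$CE_\lambda|\varsigma_{ij}|$ in total variation. Every element of $SO(L)$ is a
product of at most $L^2$ plane rotations. Let $\Delta_B\lambda$ and
$\Delta_B\varphi$ be the ranges of $\lambda_i$ and $\varphi_i$ over $B$. Given
$(B,\boldsymbol\lambda)$, the distance is then at most
$CL^2(N\Delta_B\lambda\,\Delta_B\varphi)^{1/2}$. By monotonicity, these ranges sum
over the blocks to at most $\lambda_1$ and $c$. By the Cauchy--Schwarz inequality,
the average distance is at most $CL^3E(N\lambda_1)^{1/2}/q\to0$.

(ii) First suppose that $\|A\|\le\theta$, and write $A_{ij}=u_i^TAu_j$. For $i\ne j$,
take $f=(A_{ii}-A_{jj})A_{ij}$ in \eqref{eq:ibp} to get
\[
E_\lambda(A_{ii}-A_{jj})^2=4E_\lambda A_{ij}^2
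+E_\lambda\{(A_{ii}-A_{jj})A_{ij}\varsigma_{ij}\}.
\]
Consider a bin with $q'\ge1$ eigenvalues, over which $\varphi_i$ has range
$\Delta\varphi$. Within it, $\sum_{i,j}A_{ij}^2\le q'\theta^2$ and
$E_\lambda\varsigma_{ij}^2\le N\delta\Delta\varphi$. Summing over the bin and using
the Cauchy--Schwarz inequality,
\[
\sum_iE_\lambda(A_{ii}-\bar A_i)^2
=\frac1{2q'}\sum_{i\ne j}E_\lambda(A_{ii}-A_{jj})^2
\le\theta^2\{2+(q'N\delta\Delta\varphi)^{1/2}\}.
\]
The sum over all bins is at most $\theta^2\{2+2\lambda_1/\delta+(cqN\delta)^{1/2}\}$.
For general $A$, the part with eigenvalues exceeding $\theta$ in absolute value has
trace norm at most $Cp/\theta$. The upper limit in (ii) is therefore at most
$C(\theta\delta^{1/4}+1/\theta)$. Let $\delta\to0$ and then $\theta\to\infty$.
\end{proof}

Replace $X$ by $\sum_j\pm e_j\chi_j^T$ with independent fair signs. This applies an
orthogonal map that commutes with $\Sigma$, so it does not change the law of the
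invariant quantities. The vectors $(T^Te_j,X^T\Sigma^{-1}e_j)$ are now independent,
centred, and independent of $(\boldsymbol\lambda,U)$. Their fourth moments
$\varkappa_j$ satisfy $\sum_j\varkappa_j\le Cp$. Expanding fourth powers gives
$E(\|\alpha_i\|^4\mid U)\le C\sum_j\varkappa_j(e_j^Tu_i)^2$, and so
\begin{equation}
\label{eq:fourth}
\sum_iE\|\alpha_i\|^4\le Cp .
\end{equation}
Let $t_B$, $\alpha_B$ and $\bar\alpha_B$ be the $L\times m$ matrices with rows indexed
by $B$. Let $\lambda_B$ be the largest eigenvalue in $B$, and let $\Pi_B$ project onto
the column space of $t_B$. By \eqref{eq:fourth}, the variables
$\lambda_B\|\alpha_B\|_F^2/L$ and $\lambda_B\|\bar\alpha_B\|_F^2/L$ are uniformly
integrable in $(p,L)$. The leftover indices contribute $o(1)$ to \eqref{eq:infoeig}.

Replacing $U$ by $U'$ turns $(t_B,\alpha_B)$ into $(O^Tt_B,O^T\alpha_B)$ and leaves the
other generators of $\mathcal M$ unchanged. Given the original variables and
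$O^Tt_B$, the rotation is still uniform on the orthogonal complement of the columns of
$t_B$, which has dimension at least two. So, after the replacement,
$(I_L-\Pi_B)\alpha_B$ is orthogonal to every bounded function of $(B,\mathcal M)$. By
Lemmas \ref{lem:rotate}(i) and \ref{lem:tv}(i),
$E\|(I_L-\Pi_B)\bar\alpha_B\|_F\to0$ under the original law. Uniform integrability and
Jensen's inequality now give
\begin{equation}
\label{eq:blockbound}
\kappa\tr\cI_n\le\frac{q}{pL}E(\lambda_B\|\Pi_B\alpha_B\|_F^2)+o(1)
=\frac qpE\{\lambda_B\tr(\hat Q_B^T\hat R_B^+\hat Q_B)\}+o(1),
\end{equation}
where $\hat Q_B=t_B^T\alpha_B/L$ and $\hat R_B=t_B^Tt_B/L$.

Given $(B,U)$, each entry of $L\hat Q_B$ or $L\hat R_B$ is a bilinear form in the
independent vectors above. Its matrix is the projection $P=U_BU_B^T$, written in the
basis $(e_j)$. Its conditional variance is at most
$C\sum_{j,j'}P_{jj'}^2(\varkappa_j+\varkappa_{j'})=2C\sum_jP_{jj}\varkappa_j$. These
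bounds sum over the blocks to $O(p)$. Hence each entry of $\hat Q_B$ or $\hat R_B$ is
within $CL^{-1/2}$ in $L_2$ of $L^{-1}\sum_{i\in B}u_i^TAu_i$, with $A$ as in
\eqref{eq:A}.

With probability tending to one, $B$ lies in a single bin. By Lemma
\ref{lem:rotate}(ii), the block average may be replaced by the bin average, with an
error that vanishes as $\delta\to0$. For a bin whose closure lies in $\cO$, the limits
stated with \eqref{eq:A} show that the bin average converges to the $F$-average over
the bin of the relevant entry of $\gamma Q(\lambda)/\lambda$ or
$\gamma R(\lambda)/\lambda$. Both functions are continuous on $\cO$, and the law of
$\lambda_B$ converges to $F(\cdot\mid\cO)$. Letting $\delta\to0$, we conclude that
\[
\hat Q_B-\gamma Q(\lambda_B)/\lambda_B\to0,\qquad
\hat R_B-\gamma R(\lambda_B)/\lambda_B\to0
\]
in probability, as $p\to\infty$ and then $L\to\infty$. Since $R$ is positive definite
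on $\cO$ and $\gamma q/p\to F(\cO)$, uniform integrability in \eqref{eq:blockbound}
gives $\limsup\tr\cI_n\le\tr J^*(\gamma)$.

\subsection{Completion of the proof}

Combining the last inequality with \eqref{eq:lower} and letting $d\to\infty$, we obtain
$\cI_n\to J^*(\gamma)$ and $s(0)\to N\{0,J^*(\gamma)\}$ in law. This holds for every
sequence with $p/n\to\gamma$. Take $K=\lceil p^{3/4}\rceil$ and $\epsilon_p=p^{-5/8}$.
By Theorem \ref{thm:sandwich},
\[
\cI_{n-2K}-o(1)I_m\le\cJ_{n-K}\le\cJ_{n+K}\le\cI_{n+K}.
\]
Both ends tend to $J^*(\gamma)$, so Condition \ref{con:stable} holds. Lemma
\ref{lem:stable}(i) and \eqref{eq:condnormal} then give
$E\exp(-h^TJ_nh/2)\to\exp\{-h^TJ^*(\gamma)h/2\}$ for all $h$. By uniqueness of Laplace
transforms, $J_n\to J^*(\gamma)$ in probability. \qed

\section{Proofs of Theorem \ref{thm:poly} and Corollary \ref{cor:value}}
\label{app:poly}

The estimator and $\mathcal T(b)$ are rotation invariant, so we work at the fixed pair
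$(X,\Sigma)$. We already know that $\hat G_\beta\to G$. By
\eqref{eq:numix}--\eqref{eq:deteq},
\[
-z\ms(z)\,\frac1pT^T(S-zI_p)^{-1}T\overset{P}{\to}
\int\frac{\ms(z)(g+\sigma\Gamma)}{1+\sigma\ms(z)}\,dH
=\int_\cO\frac{Q(\lambda)+\lambda\Gamma/\gamma}{\lambda-z}F(d\lambda).
\]
The underlying measures have bounded supports with probability tending to one, so their
moments converge. Expand in powers of $1/z$, using $-z\ms(z)=\sum_i\mu_iz^{-i}$ with
$\mu_i=\int\lambda^idF=\lim\hat\mu_i$. Comparing coefficients gives
$p^{-1}\sum_{i\le j}\mu_{j-i}T^TS^iT\to D_j+\mu_{j+1}\Gamma/\gamma$. Hence
$\hat D_\beta\to D$.

Let $\Psi(b)=\Phi_b^Tr_b/p$. Since $\|W\|^2/p$ and $\|V_n\|^2/p$ are $O_P(1)$, the first
two derivatives of $\Psi$, $\hat G_b$ and $\hat D_b$ are $O_P(1)$ uniformly near
$\beta$. At $\beta$, the derivatives in a direction $h$ satisfy
\begin{gather*}
\kappa^{1/2}\dot r=-Th,\qquad
\kappa^{1/2}\dot T=rh^T\Gamma-\kappa^{-1/2}Th\beta^T\Lambda,\\
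\kappa^{1/2}\dot S=-(Thr^T+rh^TT^T)/N .
\end{gather*}
By \eqref{eq:sphere}, $T^TS^ir=O_P(p^{1/2})$ and
$r^TS^ir=\tr(S^{i+1})+O_P(p^{1/2})$. The product rule therefore gives
\[
\kappa^{1/2}\dot\Psi_j=\frac1p\Big\{(r^TS^jr)\Gamma-T^TS^jT
-\sum_{i<j}\frac{r^TS^{j-1-i}r}{N}T^TS^iT\Big\}h+o_P(1)=-\hat D_{\beta,j}h+o_P(1).
\]
By Taylor's theorem, for $b=\beta+O_P(p^{-1/2})$,
\[
\phi_b^Tr_b=\xi_d-p^{1/2}J^{(d)}(b-\beta)+o_P(1),\qquad
\phi_b^TS_b\phi_b=J^{(d)}+o_P(1).
\]
Thus $p^{1/2}(\hat\beta^{(d)}-\beta)=(J^{(d)})^{-1}\xi_d+o_P(1)$, and the expansion of
$\mathcal T(b)$ follows. By \eqref{eq:sphere}, $\xi_d$ and the log likelihood ratio
$h^Ta^Tr-h^Ta^Txh/2$ are jointly asymptotically normal with covariance $J^{(d)}h$. Le
Cam's third lemma gives the limit under $P_h$, and a diagonal argument allows
$d\to\infty$. This proves Theorem \ref{thm:poly}.

For Corollary \ref{cor:value}, let $B_0=(Q_1+\tau_2\Gamma)^{-1}Q_0$. Expanding the square
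gives
\begin{equation}
\label{eq:excess}
\kappa\{J^*(\gamma)-\Omega^{-1}\}=\int_\cO(Q-RB_0)^TR^{-1}(Q-RB_0)\,dF\ge0 .
\end{equation}

(i) On $\cO$, the imaginary part of \eqref{eq:mp} reads
$\gamma\int|\sigma\ms/(1+\sigma\ms)|^2dH=1$. For $\gamma>1$ this forces
$|\ms(\lambda)|\le c/(\gamma^{1/2}-1)$. Hence $Q=Q_0+O(\gamma^{-1/2})$ and
$R=Q_1+\tau_2\Gamma+O(\gamma^{-1/2})$ uniformly on $\cO$, and \eqref{eq:excess} is
$O(1/\gamma)$. If $n=o(p)$, an estimator that uses $n$ runs is eventually also one that
uses $\lceil p/\gamma\rceil$ runs. Apply Theorem \ref{thm:mp} and let $\gamma\to\infty$.

(ii) If $g=(\sigma g+\sigma^2\Gamma)B$, then $Q=RB$ and $B=B_0$, so \eqref{eq:excess}
vanishes. Conversely, if it vanishes, then $Q=RB_0$ on $\cO$, and \eqref{eq:nu} gives
\[
\int\frac{g-(\sigma g+\sigma^2\Gamma)B_0}{\sigma+1/\ms(z)}\,H(d\sigma)=0
\qquad(\operatorname{Im}z>0).
\]
The values $-1/\ms(z)$ fill an open subset of the upper half plane. By uniqueness of
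Stieltjes transforms, the numerator vanishes $H$-almost everywhere.

(iii) For a matrix $B$, let
$\mathcal Q_\sigma(B)=B^Tg+gB-B^T(\sigma g+\sigma^2\Gamma)B$. Completing the square
shows that $\mathcal Q_\sigma(B)\le g(\sigma g+\sigma^2\Gamma)^+g$. By \eqref{eq:nu},
\[
\kappa J^*(\gamma)\ge\iint\mathcal Q_\sigma\{f(\lambda)\}\,\nu_\sigma(d\lambda)H(d\sigma)
\]
for every $f\in L_2(\cO,R\,dF)$, with equality at $f=R^{-1}Q$. The equality case gives
$J^*(\gamma)\le J^*(0)$. As $\gamma\to0$, we have $\ms(z)\to-1/z$, so $\nu_\sigma$
converges weakly to the point mass at $\sigma$, with uniformly bounded supports. For
every matrix polynomial $f$, the double integral therefore tends to
$\int\mathcal Q_\sigma\{f(\sigma)\}\,dH$. Polynomials are dense in
$L_2\{(\sigma g+\sigma^2\Gamma)dH\}$, so this limit can be made arbitrarily close to
$\kappa J^*(0)$. \qed

\end{document}
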